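\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\St}{\mathcal S}
\newcommand{\Y}{\mathcal Y}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{The intersection property for factorisation spaces\\ with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

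\begin{abstract}
A strictly positive density that factorises over several simplicial complexes factorises over their intersection. We study the case where each factorisation holds only conditionally on a hidden variable. Consider a density in a fixed number of variables, with $L^2$ norm at most $K$ relative to a product measure. If it is a mixture of $r$ factorised densities over each complex, then it is within $\eta$ in $L^1$ of a sum of $\exp((Kr/\eta)^C)$ nonnegative functions that factorise over the intersection. The bound does not depend on the state spaces, and zeros are allowed. The exponential is necessary: for Pearl's intersection axiom, with $K$ and $\eta$ fixed, hidden variables with $r$ states in the hypotheses can force $\exp(cr^{1/4})$ states in the conclusion. We deduce a Hammersley--Clifford theorem with hidden variables, under the same $L^2$ bound. The method also makes the two-index Bessel inequality of Tao and Ziegler for Gowers norms effective, with a doubly exponential loss. We show that from order two on, an exponential loss in that inequality is unavoidable.
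\end{abstract}

\section{Introduction}

\subsection{Intersection property}

\subsubsection{Intersection property and hidden variables}

For random variables with a strictly positive law on a finite set, the basic case of Pearl's intersection axiom \cite{Pearl} reads
\begin{equation}\label{axiom}
X_1\ind X_3\mid X_2\quad\text{and}\quad X_1\ind X_2\mid X_3\quad\Longrightarrow\quad X_1\ind (X_2,X_3).
\end{equation}
Sergeant-Perthuis \cite{SP} treats it as one instance of the identity
\begin{equation}\label{classical}
\bigcap_j\mathcal F_{\A_j}=\mathcal F_{\bigcap_j\A_j}.
\end{equation}
Here the $\A_j$ are simplicial complexes on the set of variables, and $\mathcal F_\A$ is the space of strictly positive products $\prod_{a\in\A}f_a(x_a)$. From \eqref{classical} he derives the existence of minimal factorisations and the Hammersley--Clifford theorem.

Suppose now that the first hypothesis of \eqref{axiom} holds only after conditioning also on a hidden variable $H$ with $r$ states, and the second only after conditioning on another such variable $H'$. Does the conclusion hold given a hidden variable with boundedly many states, and how many are needed? One cannot just use $(H,H')$, because conditioning on one of them may destroy the independence produced by the other. We answer this question for the general identity \eqref{classical}.

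\subsubsection{Mixtures of factorisations}

Let $I$ be a finite set and let $(E_i,\mu_i)$, $i\in I$, be probability spaces. Put $E_a=\prod_{i\in a}E_i$, $E=E_I$ and $\mu=\bigotimes_i\mu_i$. All functions are measurable. Densities, norms and scalar products refer to $\mu$, and $\dist$ is the distance in $L^1(\mu)$. A \emph{lower set}, or complex, is a nonempty family $\A\subseteq\mathcal P(I)$ that is closed under taking subsets.

\begin{defn}[Mixture spaces]
For a lower set $\A$ and $r\ge1$, let $\M^r_\A$ be the set of sums of at most $r$ functions of the form $\prod_{a\in\A}f_a(x_a)$, with $f_a:E_a\to[0,\infty)$.
\end{defn}

A probability density lies in $\M^r_\A$ exactly when it factorises over $\A$ conditionally on a hidden variable with at most $r$ states.

\subsubsection{Main theorems}

\begin{thm}[Intersection property for mixtures]\label{main}
There is a constant $C$, depending only on $|I|$, with the following property. Let $p$ be a probability density with $\|p\|_2\le K$, let $(\A_j)_{j\in J}$ be a nonempty family of lower sets, and let $r\ge1$ and $0<\eta\le1/2$. Then, for $R=\exp((Kr/\eta)^C)$,
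\begin{equation}
\dist\big(p,\M^R_{\bigcap_j\A_j}\big)\le 2\sum_{j\in J}\dist\big(p,\M^r_{\A_j}\big)+\eta .
\end{equation}
\end{thm}

The positivity in \eqref{classical} has been replaced by an upper bound on $p$. Neither this bound nor the error $\eta$ can be dropped (Example \ref{examples}). The exponential dependence on $r$ is needed too, already for \eqref{axiom} and with $K$ and $\eta$ fixed.

\begin{thm}[Exponential growth of the hidden variable]\label{lower}
Let $I=\{1,2,3\}$. Let $\A$ be generated by $\{1,2\},\{2,3\}$ and $\B$ by $\{1,3\},\{2,3\}$. There is $c>0$ such that for every large $r$ some strictly positive probability density $p$ on a finite product space satisfies
\[
\|p\|_2\le3,\qquad p\in\M^r_\A\cap\M^r_\B,\qquad
\dist(p,\M^R_{\A\cap\B})\ge10^{-4}\quad\text{for all }R\le\exp(cr^{1/4}).
\]
\end{thm}

So at a fixed small accuracy, and under a fixed bound $K\ge3$, the intersection axiom costs $\exp(r^{\Theta(1)})$ states. We do not determine the power of $r$.

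The axiom with hidden variables has been studied through its determinantal ideals \cite{CMR,ADF}, which record ranks but not the nonnegativity of the components. Karam \cite{Karam} proves exact intersection theorems for tensor ranks, where signs are allowed and the factors of a term involve disjoint sets of variables. Kenig \cite{Kenig} shows that, without hidden variables, the axiom has no linear relaxation in terms of mutual information. A qualitative counterpart of Theorem \ref{main}, with no bound on $R$, is implicit in the conditional independence of cylinder $\sigma$-algebras used for hypergraph limits \cite{Tao,ES}.

\subsection{Hammersley--Clifford theorem}

A mixture of $r$ Gibbs states of a graph has the pairwise Markov property given a hidden variable with $r$ states. This is the basis of the rank tests of \cite{AHHK}. Theorem \ref{main} gives an approximate converse, in which every pair may use its own hidden variable.

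\begin{thm}\label{HC}
Let $G$ be a graph on $I$. Let $X$ be a random element of a finite product $E$, whose density relative to some product measure has $L^2$ norm at most $K$. Suppose that for any distinct non-adjacent $i,j$ there is a random variable $H_{ij}$ with at most $r$ values such that
\[
X_i\ind X_j\mid (X_{I\setminus\{i,j\}},H_{ij}).
\]
Then for $0<\eta\le1/2$ the law of $X$ is within $\eta$, in total variation, of a mixture of at most $\exp((Kr/\eta)^C)$ strictly positive laws that factorise over the cliques of $G$. The constant $C$ depends only on $|I|$.
\end{thm}

\subsection{Large families and Gowers norms}

The identity \eqref{classical} has a second life in additive combinatorics. For real functions on a product of finite abelian groups, and for coordinate subgroups, the concatenation theorem for low rank functions of Tao and Ziegler \cite[Proposition 1.5]{TZ} is the logarithm of \eqref{classical}. Their Bessel inequality \cite[\S1.5]{TZ} concerns large families of directions. It controls the average of the Gowers norms $U^d$ along progressions $Q_j$ by the average of the norms $U^{2d-1}$ along dilates of the sums $Q_i+Q_j$. The proof is infinitary and gives no bound. Kravitz, Kuca and Leng \cite{KKL} obtain polynomial bounds for a different statement, with box norms of higher order whose directions depend on more indices.

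We prove a Bessel inequality for families of lower sets (Theorem \ref{bessel}) and apply it to the original two-index statement. The notation is recalled in Section \ref{sec:gowers}.

\begin{thm}\label{gowers}
For every $d\ge2$ there are $C,c>0$ such that the following holds.
\begin{enumerate}
\item Let $(Q_j)$ be a finite family of coset progressions of rank at most $\rho$, where $\rho\ge1$, and let $f$ take values in $[-1,1]$. If $0<\delta\le1/2$, $0<\kappa\le\delta^C/\rho$ and $\E_j\|f\|_{U^d_{Q_j}}\ge\delta$, then
\[
\E_{i,j}\|f\|_{U^{2d-1}_{\kappa Q_i+\kappa Q_j}}\ge\exp(-\exp(\delta^{-C})).
\]
\item For arbitrarily small $\delta$ there are such data, the $Q_j$ being subspaces of a finite vector space over $\F_2$, for which the left side is at most $\exp(-c\delta^{-1/3})$.
\end{enumerate}
\end{thm}

In particular the two-index inequality has no polynomial or quasipolynomial form. The gap between one and two exponentials is left open.

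\subsection{Structure of this document}

In Section \ref{sec:network} we enlarge any family of local statistics, at polynomial cost, until its law is almost a Bayesian network on $\mathcal P(I)$. Theorem \ref{main} follows in Section \ref{sec:main}. Section \ref{sec:lower} proves Theorem \ref{lower} and can be read on its own. Section \ref{sec:families} extends the intersection property to large families, and Section \ref{sec:applications} contains the applications.

\section{Local statistics and Bayesian networks}\label{sec:network}

In this section and the next, $k=|I|$, and $C$ denotes constants that depend only on $k$.

\subsection{Local statistics}

\begin{defn}
A \emph{local statistic over} $\A$ is a family $u=(u_a)_{a\in\A}$ of maps $u_a:E_a\to\{0,1\}^{n_a}$. Its \emph{size} is $\sum_an_a$. If $\A$ is not mentioned, it is $\mathcal P(I)$. We write $\St^n_\A$ for the set of real functions $\Phi(u(x))$, where $u$ is over $\A$ and has size at most $n$, and $\Phi$ is arbitrary.
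\end{defn}

Let $X$ have law $\mu$, let $\xi$ be a local statistic, and let $P$ be the law of $\xi(X)$. Write $t_{<a}=(t_b)_{b\subsetneq a}$. The \emph{network law} of $\xi$ is
\begin{equation}\label{Q}
Q(t)=\prod_{a\subseteq I}P(t_a\mid t_{<a}),
\end{equation}
where conditional laws given null events are chosen arbitrarily. It is a Bayesian network in which the parents of $a$ are its proper subsets.

\begin{thm}\label{network}
Let $u$ be a local statistic of size at most $n$, where $n\ge1$, and let $0<\eps\le1$. There is a local statistic $\xi$ of size at most $(4\cdot8^kn/\eps^2)^{2^k}$ such that each $u_a$ is a block of bits of $\xi_a$, and $\sum_t|P(t)-Q(t)|\le\eps$.
\end{thm}

The proof applies the pinning argument of \cite{Montanari,RT} at every level of $\mathcal P(I)$. The idea of regularising by random slices comes from the theory of exchangeable arrays \cite{Aldous} and from \cite{Ishigami}.

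\begin{proof}
Put $\gamma=\eps^2/2$, $L=2\cdot8^k/\gamma$, $N_k=n$ and $N_{\ell-1}=LN_\ell^2$. For $s\subseteq I$ let $M_s=\lceil2^kN_{|s|}/\gamma\rceil$, let $m_s$ be uniform in $\{0,\dots,M_s-1\}$, and let $Y^{s,1},\dots,Y^{s,M_s}$ have law $\mu$. These variables and $X$ are all independent. Denote by $\Y$ the collection of the samples $Y^{s,l}$.

Define $\xi_a$ by descending induction on $|a|$. It consists of $u_a$ and of all the strings
\begin{equation}\label{slices}
\xi_b\big(x_a,Y^{s,l}_{b\setminus a}\big),\qquad b,s\text{ incomparable},\quad b\cap s=a,\quad 1\le l\le m_s .
\end{equation}
In \eqref{slices} both $b$ and $s$ strictly contain $a$. Three facts follow by the same induction.
\begin{enumerate}
\item[(i)] The map $\xi_a$ depends only on the $m_s$ with $s\supsetneq a$ and on the corresponding $Y^{s,l}$ with $l\le m_s$.
\item[(ii)] Increasing some $m_s$ only inserts further bits into $\xi_a$.
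\item[(iii)] The string $\xi_a$ has at most $N_{|a|}$ bits. Indeed, for $a\ne I$ it has at most $n+4^k\cdot2^kN_{|a|+1}^2/\gamma$.
\end{enumerate}
The size of $\xi$ is therefore at most $2^kN_0\le LN_0=(Ln)^{2^k}$, as required.

Fix $s$, and fix all $m_{s'}$ with $s'\ne s$. Let $\Xi_s$ be the family of the $\xi_b$ with $b$ incomparable to $s$. By (i), neither $\xi_s$ nor $\Xi_s$ involves $m_s$ or the samples $Y^{s,l}$. Let $\zeta_m$ be the value of $\xi_{<s}(X)$ when $m_s=m$. With entropies in bits, put
\[
h(m)=H(\xi_s(X_s)\mid\zeta_m,\Y)\in[0,N_{|s|}],\qquad 0\le m\le M_s .
\]
For $m<M_s$ let $Y=Y^{s,m+1}$, and let $\Y'$ be the other samples. Both $\xi_s(X_s)$ and $\zeta_m$ are functions of $(X_s,\Y')$, and the map $\Xi_s$ is determined by $\Y'$. Hence
\begin{align*}
H(\xi_s\mid\zeta_m,\Xi_s(X),\Y)&=H(\xi_s\mid\zeta_m,\Xi_s(X),\Y')\\
&=H(\xi_s\mid\zeta_m,\Xi_s(X_s,Y_{I\setminus s}),\Y')\ \ge\ h(m+1).
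\end{align*}
The first equality holds because $Y$ is independent of all the other variables present. The second holds because $(X_s,X_{I\setminus s},\Y')$ and $(X_s,Y_{I\setminus s},\Y')$ have the same law. For the inequality, $\zeta_{m+1}$ contains $\zeta_m$ by (ii), and it contains $\Xi_s(X_s,Y_{I\setminus s})$ by \eqref{slices}.

Thus the mutual information $\mathrm I(\xi_s;\Xi_s\mid\zeta_m,\Y)$ is at most $h(m)-h(m+1)$. Its average over $m$ is at most $N_{|s|}/M_s\le2^{-k}\gamma$. Summing over $s$, we find values of all the $m_s$ and of $\Y$ for which
\[
\sum_{s\subseteq I}\mathrm I(\xi_s;\Xi_s\mid\xi_{<s})\le\gamma .
\]
Take a total order $\prec$ on $\mathcal P(I)$ that extends inclusion. A set that precedes $s$ is contained in $s$ or incomparable to it. By the chain rule,
\[
\KL(P\|Q)=\sum_s\mathrm I\big(\xi_s;(\xi_b)_{b\prec s}\mid\xi_{<s}\big)\le\gamma .
\]
Pinsker's inequality gives $\sum_t|P(t)-Q(t)|\le\sqrt{2\gamma}=\eps$.
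\end{proof}

\subsection{Projections under the network law}

Realise the kernel $P(\cdot\mid t_{<a})$ as the law of $g_a(t_{<a},\omega_a)$, where the $\omega_a$ are independent and uniform on $[0,1]$. For a lower set $\B$, define $t^{\B,\omega}$ by ascending induction:
\[
t^{\B,\omega}_a=t_a\quad(a\in\B),\qquad t^{\B,\omega}_a=g_a\big(t^{\B,\omega}_{<a},\omega_a\big)\quad(a\notin\B).
\]
Put $\Pi_\B\Phi(t)=\E_\omega\Phi(t^{\B,\omega})$ and $t_\B=(t_b)_{b\in\B}$.

\begin{lem}\label{projections}
The operator $\Pi_\B$ is the conditional expectation given $t_\B$ under $Q$. For fixed $\omega$, the string $t_a^{\B,\omega}$ depends only on the $t_b$ with $b\in\B$ and $b\subseteq a$. If $\Phi$ depends only on $t_\A$, then $\Pi_\B\Phi$ depends only on $t_{\A\cap\B}$. Finally, $\Pi_\B\Pi_\A=\Pi_{\A\cap\B}$ on $L^2(Q)$.
\end{lem}

\begin{proof}
Since $\B$ is a lower set, the law of $t_\B$ under $Q$ is the product of the factors of \eqref{Q} with $a\in\B$. The other factors form the conditional law, and $t^{\B,\omega}$ samples from it. The second claim follows by induction on $|a|$, and it implies the third. By the third claim and the tower property, $\Pi_\B\Pi_\A=\Pi_{\A\cap\B}\Pi_\B\Pi_\A=\Pi_{\A\cap\B}$.
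\end{proof}

\section{Intersection property for mixtures}\label{sec:main}

We first treat the spaces $\St^n_\A$, for which the cost is polynomial. Repeated lower sets can be removed, so in this section $J=\{1,\dots,|J|\}$ with $|J|\le2^{2^k}$.

\begin{prop}\label{bits}
Let $f:E\to[0,1]$, $n\ge1$ and $0<\eta\le1/2$. With $N=(n/\eta)^C$, there is $W\in\St^N_{\bigcap_j\A_j}$, with values in $[0,1]$, such that
\[
\|f-W\|_1\le2\sum_j\dist(f,\St^n_{\A_j})+\eta .
\]
\end{prop}

\begin{proof}
Let $\eps=\eta/(8|J|)$. Choose $F_j\in\St^n_{\A_j}$ with $\|f-F_j\|_1\le\dist(f,\St^n_{\A_j})+\eps$. After truncation it takes values in $[0,1]$. Let $F_0$ be $f$ rounded down to a multiple of $\eps$. Concatenate the statistics that define the $F_j$, add a binary code for $F_0$ to the component indexed by $I$, and apply Theorem \ref{network}. Then $F_j=\Phi_j(\xi)$ with $0\le\Phi_j\le1$, and $\Phi_j$ depends only on $t_{\A_j}$ for $j\ge1$.

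The operator $\Pi_j=\Pi_{\A_j}$ is a contraction of $L^1(Q)$ that fixes $\Phi_j$. So, in $L^1(Q)$,
\[
\|\Phi_0-\Pi_1\cdots\Pi_{|J|}\Phi_0\|\le\sum_j\|\Phi_0-\Pi_j\Phi_0\|\le2\sum_j\|\Phi_0-\Phi_j\| .
\]
By Lemma \ref{projections}, $W=(\Pi_1\cdots\Pi_{|J|}\Phi_0)(\xi)$ lies in $\St^N_{\bigcap_j\A_j}$. Replacing $Q$ by $P$ changes each norm above by at most $\eps$. Hence $\|f-W\|_1\le2\eps+2\sum_j(\dist(f,\St^n_{\A_j})+3\eps)$.
\end{proof}

To pass from mixtures to statistics we use Maurey's sampling argument.

\begin{lem}\label{sampling}
Let $M\ge1$ and $0<\eps\le1/2$. Suppose that $F=M\,\E\operatorname{Re}\prod_{a\in\A}g_a(x_a)$, where $(g_a)$ is a random family of complex functions bounded by $1$. Then $\dist(F,\St^n_\A)\le\eps$ for $n=(M/\eps)^C$.
\end{lem}

\begin{proof}
Replace the expectation by the mean of $m=\lceil4M^2/\eps^2\rceil$ independent samples. The expected squared $L^2$ error is at most $M^2/m$, so for some samples the error is at most $\eps/2$. Round each sampled factor to a finite net of the unit disc, with error at most $\eps/(2^{k+1}M)$. This adds an error of at most $\eps/2$ and uses $O(k+\log(M/\eps))$ bits for each of at most $2^km$ factors.
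\end{proof}

The factors of a mixture need not be bounded, even when their product is. The next lemma deals with this.

\begin{lem}\label{cauchy}
Let $f:E\to[0,1]$ and $0<\eps\le1/2$. Then $\dist(f,\St^n_\A)\le\dist(f,\M^r_\A)+\eps$ for $n=(r/\eps)^C$.
\end{lem}

\begin{proof}
We may assume that $r$ is an integer. Let $q=\sum_{h=1}^rq_h$ with $q_h=\prod_af_{h,a}$. Put $\chi(t)=\min(t,1/t)$, $\chi(0)=0$ and $\tilde q=\sum_h\chi(q_h)$. Where all $q_h\le1$ we have $\tilde q=q$. Where some $q_h>1$,
\[
q\ge\tilde q\ge1/q_h\ge2-q_h\ge2f-q .
\]
So $|\tilde q-f|\le|q-f|$ everywhere. A standard Cauchy variable $\lambda$ satisfies $\E\,t^{\mathrm i\lambda}=e^{-|\ln t|}=\chi(t)$ for $t>0$. Set $0^{\mathrm i\lambda}=0$, and let $h$ be uniform and independent of $\lambda$. Then $\tilde q=r\,\E\operatorname{Re}\prod_af_{h,a}^{\mathrm i\lambda}$, and Lemma \ref{sampling} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
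Let $\eps=\eta/(6|J|)$, $\Lambda=K^2/\eps$ and $f=\min(p/\Lambda,1)$. Then $\|p-\Lambda f\|_1\le\|p\|_2^2/\Lambda\le\eps$. Apply Lemma \ref{cauchy} and then Proposition \ref{bits}, both with accuracy $\eps/\Lambda$. Since the sets $\M^r_\A$ are stable under positive scaling, we obtain $W\in\St^N_{\bigcap_j\A_j}$ with $W\ge0$, $N\le(Kr/\eta)^C$ and
\[
\|p-\Lambda W\|_1\le2\eps+2\sum_j\big(\dist(p,\M^r_{\A_j})+2\eps\big).
\]
Write $W=\Phi(u)$ with $\Phi\ge0$. The expansion
\begin{equation}\label{atoms}
W(x)=\sum_t\Phi(t)\prod_a\one[u_a(x_a)=t_a]
\end{equation}
has at most $2^N$ terms, so $\Lambda W\in\M^R_{\bigcap_j\A_j}$.
\end{proof}

\section{Lower bounds for the intersection axiom}\label{sec:lower}

Let $\A,\B$ be as in Theorem \ref{lower}. The elements of $\M^R_{\A\cap\B}$ are the sums of at most $R$ nonnegative products $\alpha(x_1)\beta(x_2,x_3)$.

\begin{ex}\label{examples}
Let each $\mu_i$ be uniform on $m\ge2$ points. The function $e=\one[x_1=x_2=x_3]$ lies in $\M^1_\A\cap\M^1_\B$.

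The density proportional to $1+e$ lies between $1/2$ and $2$ and belongs to $\M^2_\A\cap\M^2_\B$. As a matrix indexed by $x_1$ and $(x_2,x_3)$ it has rank $m$. So no bound independent of the state spaces is possible when $\eta=0$.

The density proportional to $e$ is at distance at least $1-R/m$ from $\M^R_{\A\cap\B}$. Indeed, restrict to $x_2=x_3$. For a matrix $M$ of rank at most $R$, the entrywise $\ell^1$ norm of $\mathrm{Id}-M$ is at least its trace norm, which is at least $m-R$. So the bound on $\|p\|_2$ cannot be omitted.
\end{ex}

The proof of Theorem \ref{lower} draws on lower bounds for set disjointness. It uses the sparse product measure of \cite{BFS} and a random splitting of the coordinates as in \cite{Razborov}. It is guided by the principle of \cite{GLMWZ} that large rectangles behave like nonnegative combinations of conjunctions.

\subsection{The density}

Let $n\ge2$, $\tau=1/(2\sqrt n)$ and $\theta=\tau^2=1/(4n)$. Under $\mu$, all bits of $x,x',y,y'\in\{0,1\}^n$ are independent and equal $1$ with probability $\tau$. The three variables are $X_1=(x,x')$, $X_2=y$ and $X_3=y'$. Put $Z=\sum_lx_ly_l$, $Z'=\sum_lx'_ly'_l$ and
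\begin{equation}\label{psi}
\psi=1+Z+Z'-ZZ'+Z\binom{Z'}2+Z'\binom Z2,\qquad p=\psi/\E_\mu\psi .
\end{equation}
Collecting terms gives
\[
\psi=(1+Z')+\frac{(Z'-1)(Z'-2)}2\sum_lx_ly_l+Z'\sum_{l<m}x_lx_my_ly_m .
\]
The three coefficients are nonnegative functions of $(X_1,X_3)$, since $Z'$ is an integer. So $\psi\ge1$, and $p\in\M^{n^2}_\B$ because $1+n+\binom n2\le n^2$. By symmetry $p\in\M^{n^2}_\A$. Also $\E_\mu\psi\le1+\frac12+\frac1{64}<2$. Finally $p\le\psi\le2^{Z+Z'}$, so $\|p\|_2^2\le(1+3\theta)^{2n}\le e^{3/2}<9$.

We shall detect the negative coefficient of $ZZ'$ with a bounded linear functional that is almost nonnegative on products $\alpha\beta$ of moderate size.

\subsection{A separating functional}

Give each of the $2n$ pairs $(x_l,y_l)$ and $(x'_l,y'_l)$ an independent type. With probability $1/2$ the pair is \emph{shared}, and its bits are independent with parameter $\tau$. With probability $1/4$ its first bit has parameter $2\tau(1-\tau)$ and its second bit is $0$. With probability $1/4$ these roles are exchanged. Let $S$ and $S'$ be the sets of indices of the shared unprimed and primed pairs. We write $\E_\nu$ for the expectation in this experiment, and $\E_\sigma$ for the expectation given the types $\sigma$. Given $\sigma$, all bits are independent. Define
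\[
\T(g)=\E_\nu\big[(Z-\theta|S|)(Z'-\theta|S'|)\,g\big].
\]

The law of one pair has a density relative to its law under $\mu$. This density is $1/2$ at $(1,1)$, is $1$ at $(1,0)$ and $(0,1)$, and is at most $1+2\theta$ at $(0,0)$. The joint density of all bits is thus at most $(1+2\theta)^{2n}2^{-Z-Z'}\le3\cdot2^{-Z-Z'}$. As $1+Z\le2^Z$,
\begin{equation}\label{Tbounded}
|\T(g)|\le\E_\nu\big[(1+Z)(1+Z')|g|\big]\le3\|g\|_1 .
\end{equation}

Given $\sigma$, the variables $Z,Z'$ are independent binomials with parameters $(|S|,\theta)$ and $(|S'|,\theta)$. Moreover $\operatorname{Cov}_\sigma\big(Z,\binom Zj\big)=j(1-\theta)\binom{|S|}j\theta^j$. Hence
\[
\T(\psi)=(1-\theta)^2\,\E_\nu\Big[\theta^2|S||S'|\big(-1+\theta(|S|-1)+\theta(|S'|-1)\big)\Big]\le-\frac12\cdot\frac1{64}\cdot\frac12 ,
\]
and therefore
\begin{equation}\label{Tp}
\T(p)\le-1/512 .
\end{equation}

\begin{lem}\label{rectangles}
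Let $0<\eps\le1/2$ and $0\le\ln\Lambda\le\eps^3\sqrt n/48$. If $\alpha(x,x')$ and $\beta(y,y')$ take values in $[1/\Lambda,\Lambda]$, then $\T(\alpha\beta)\ge-3\eps\|\alpha\beta\|_1$.
\end{lem}

\begin{proof}
We start with a general remark. Reweight a product law on bits by a probability density bounded by $\Lambda^2$. The relative entropies of the one-bit marginals, in nats, then sum to at most $2\ln\Lambda$. A bit whose parameter moves from $\tau$ by more than $\eps\tau$ contributes at least $\eps^2\tau/3$. The number of such bits is therefore at most
\begin{equation}\label{few}
\frac{6\ln\Lambda}{\eps^2\tau}\le\frac{\eps n}4 .
\end{equation}

Fix $\sigma$. For $l\in S$ and $m\in S'$ put
\[
a=\E_\sigma\alpha,\quad a_l=\E_\sigma[\alpha\mid x_l=1],\quad a^m=\E_\sigma[\alpha\mid x'_m=1],\quad a_l^m=\E_\sigma[\alpha\mid x_l=x'_m=1].
\]
Define $b,b_l,b^m,b_l^m$ from $\beta$ in the same way, and let $F=ab$, $F_l=a_lb_l$, $F^m=a^mb^m$ and $F_l^m=a_l^mb_l^m$. By independence,
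\[
\E_\sigma\big[(Z-\theta|S|)(Z'-\theta|S'|)\alpha\beta\big]=\theta^2\sum_{l\in S,\,m\in S'}\Delta_{lm},\qquad\Delta_{lm}=F_l^m-F_l-F^m+F .
\]

Call $m$ \emph{regular for} $l$ if the four ratios $a^m/a$, $b^m/b$, $a_l^m/a_l$ and $b_l^m/b_l$ lie in $[1-\eps,1+\eps]$. Apply \eqref{few} to the densities $\alpha/a$ and $\beta/b$. Apply it also to $\alpha/a_l$ given $x_l=1$, and to $\beta/b_l$ given $y_l=1$. We see that for each $l$, at most $\eps n$ indices $m$ are not regular for $l$. Define symmetrically when $l$ is regular for $m$. The same count holds.

If $m$ is regular for $l$, then $F_l^m\ge(1-2\eps)F_l$ and $F^m\le(1+3\eps)F$, so $\Delta_{lm}\ge-2\eps F_l-3\eps F$. If $l$ is regular for $m$, then likewise $\Delta_{lm}\ge-2\eps F^m-3\eps F$. If neither holds, we use $\Delta_{lm}\ge-F_l-F^m$. Each $l$ and each $m$ occurs in at most $\eps n$ pairs of this last kind. Altogether,
\[
\sum_{l,m}\Delta_{lm}\ge-3\eps\Big(n^2F+n\sum_lF_l+n\sum_mF^m\Big).
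\]
Now $n\theta=1/4$, $\theta\sum_lF_l=\E_\sigma[Z\alpha\beta]$ and $\theta\sum_mF^m=\E_\sigma[Z'\alpha\beta]$. Thus
\[
\theta^2\sum_{l,m}\Delta_{lm}\ge-\eps\,\E_\sigma[(1+Z+Z')\alpha\beta].
\]
Average over $\sigma$ and use the second inequality of \eqref{Tbounded}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $n=\lfloor\sqrt r\rfloor$ and $\eps=10^{-4}$. Suppose that $\|p-g\|_1\le\eps$ for some $g\in\M^R_{\A\cap\B}$. Write $g=\sum_hw_h\alpha_h\beta_h$, where $\alpha_h$ and $\beta_h$ have mean $1$. Then $\sum_hw_h\le2$. Put $\Lambda=54R/\eps^2$.

First replace each factor by its minimum with $\Lambda$. This decreases $g$, and only on a set of measure at most $2R/\Lambda$. The integral of $g$ over that set is at most $\eps+3\sqrt{2R/\Lambda}\le2\eps$. Next replace each factor by its maximum with $1/\Lambda$. This adds at most $6/\Lambda\le\eps$ in $L^1$. The resulting function $\tilde g$ satisfies $\|p-\tilde g\|_1\le4\eps$.

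If $\ln\Lambda\le\eps^3\sqrt n/48$, then Lemma \ref{rectangles}, \eqref{Tbounded} and \eqref{Tp} give
\[
-6\eps\le-3\eps\|\tilde g\|_1\le\T(\tilde g)\le-\frac1{512}+12\eps .
\]
This is false, since $18\eps<1/512$. So $\ln(54R/\eps^2)>\eps^3\sqrt n/48$, which proves the theorem.
\end{proof}

\section{Extension to large families}\label{sec:families}

We now allow any finite number of variables and of lower sets, and ask only that each lower set account for a part of the function. Each $\A_j$ has at most $d$ maximal elements, and from here on $C$ depends only on $d$ unless stated otherwise. For $f:E\to[-1,1]$ let
\[
e_\A(n)=\sup\big\{\|\E[f\mid u]\|_2^2:\ u\text{ a local statistic over }\A\text{ of size at most }n\big\}.
\]
Then $\langle f,V\rangle^2\le e_\A(n)\|V\|_2^2$ for all $V\in\St^n_\A$. Averages over indices are uniform and independent.

\begin{thm}[Bessel inequality for lower sets]\label{bessel}
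For $n\ge1$, $0<\eta\le1/2$ and $N=(n\exp(\eta^{-3}))^C$,
\[
\big(\E_j\,e_{\A_j}(n)\big)^2\le\E_{i,j}\,e_{\A_i\cap\A_j}(N)+\eta .
\]
\end{thm}

The exponential dependence on $\eta$ is necessary (Proposition \ref{bitslower}). The main point of the proof is that $\Pi_\B$ averages functions that use no more bits over $\A$ than the original one.

\begin{lem}\label{resample}
Let $\A,\B$ have at most $d$ maximal elements each, and let $0<\eps\le1/2$. Let $F\in\St^n_\A$ and $F'\in\St^n_\B$ be bounded by $1$. With $N=(n/\eps)^C$, there are $W,W'\in\St^N_{\A\cap\B}$ such that:
\begin{enumerate}
\item $W$ is an average of elements of $\St^n_\A$ bounded by $1$, and $W'$ is an average of elements of $\St^n_\B$ bounded by $1$;
\item the numbers $\langle F-W,W\rangle$, $\langle F'-W',W'\rangle$ and $\langle F,F'\rangle-\langle W,W'\rangle$ have modulus at most $2\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
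Merge the coordinates that belong to the same maximal elements of $\A$ and of $\B$. At most $4^d$ coordinates remain. The spaces in the statement do not change, because the bits of a statistic can always be assigned to maximal elements.

Apply Theorem \ref{network} to the concatenation of the statistics that define $F$ and $F'$. Write $F=\Phi(\xi)$ and $F'=\Phi'(\xi)$. Here $\Phi,\Phi'$ are bounded by $1$, $\Phi$ reads at most $n$ bits of $t_\A$, and $\Phi'$ reads at most $n$ bits of $t_\B$. Put $W=(\Pi_\B\Phi)(\xi)$ and $W'=(\Pi_\A\Phi')(\xi)$. By Lemma \ref{projections} they lie in $\St^N_{\A\cap\B}$.

By the same lemma, $\xi(x)^{\B,\omega}_a$ is a function of $x_a$ for each $\omega$. Hence $\Phi(\xi^{\B,\omega})\in\St^n_\A$, and $W$ is the average of these functions. The same argument applies to $W'$.

In $L^2(Q)$ we have $\Pi_\B\Phi=\Pi_{\A\cap\B}\Phi$, $\Pi_\A\Phi'=\Pi_{\A\cap\B}\Phi'$ and $\langle\Phi,\Phi'\rangle=\langle\Pi_\B\Phi,\Phi'\rangle$. So the three numbers vanish when computed under $Q$. Their integrands are bounded by $2$, and passing to $P$ costs at most $2\eps$.
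\end{proof}

\begin{proof}[Proof of Theorem \ref{bessel}]
We choose a scale as in the proofs of strong regularity lemmas. Let $\eps=\eta/13$, $T=\lceil\eps^{-2}\rceil$ and $n_t=n(T+1)^t$. The numbers $\E_je_{\A_j}(n_t)$ are nondecreasing and lie in $[0,1]$. So there is $t<T$ at which the increment is at most $\eps^2$.

Choose $u^j$ over $\A_j$, of size at most $n_t$, such that $F_j=\E[f\mid u^j]$ satisfies $\|F_j\|_2^2\ge e_{\A_j}(n_t)-\eps^2$. Put $\gamma_j=(e_{\A_j}(n_{t+1})-\|F_j\|_2^2)^{1/2}$. Then $\E_j\gamma_j\le2\eps$. Let $V$ be bounded by $1$ and be a function of a statistic $v$ over $\A_j$ of size at most $Tn_t$. By Pythagoras' theorem,
\begin{equation}\label{robust}
|\langle f-F_j,V\rangle|=|\langle\E[f\mid u^j,v]-F_j,V\rangle|\le\gamma_j .
\end{equation}

Fix $i,j$ and apply Lemma \ref{resample} to $F_i,F_j$. As $n_t\le n\exp(O(\eta^{-3}))$, the functions $W,W'$ lie in $\St^N_{\A_i\cap\A_j}$ with $N$ as in the theorem. Sampling $T$ terms of the average $W$ gives $V\in\St^{Tn_t}_{\A_i}$ with $|V|\le1$ and $\|W-V\|_2\le\eps$. Since $\|f-F_i\|_2\le1$, \eqref{robust} gives $|\langle f-F_i,W\rangle|\le\gamma_i+\eps$. Writing $e_{ij}=e_{\A_i\cap\A_j}(N)$, we get
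\[
\|W\|_2^2\le\langle f,W\rangle+\gamma_i+3\eps\le\tfrac12e_{ij}+\tfrac12\|W\|_2^2+\gamma_i+3\eps .
\]
The same holds for $W'$ with $\gamma_j$. Therefore
\[
\langle F_i,F_j\rangle\le\tfrac12\|W\|_2^2+\tfrac12\|W'\|_2^2+2\eps\le e_{ij}+\gamma_i+\gamma_j+8\eps .
\]
By the Cauchy--Schwarz inequality,
\[
\big(\E_j\|F_j\|_2^2\big)^2=\langle f,\E_jF_j\rangle^2\le\E_{i,j}\langle F_i,F_j\rangle\le\E_{i,j}e_{ij}+12\eps .
\]
The left side is at least $(\E_je_{\A_j}(n))^2-2\eps^2$, and the theorem follows.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Minimal factorisation}

Let $\mathfrak P$ be a set of probability densities with a common finite index set $I$. The product space may vary with the density. Say that a lower set $\A$ \emph{explains} $\mathfrak P$ if $\sup_{p\in\mathfrak P}\dist(p,\M^r_\A)\to0$ as $r\to\infty$.

\begin{cor}
If $\sup_{p\in\mathfrak P}\|p\|_2<\infty$, there is a smallest lower set that explains $\mathfrak P$.
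\end{cor}

\begin{proof}
The lower set $\mathcal P(I)$ explains $\mathfrak P$. There are finitely many lower sets that do, and by Theorem \ref{main} their intersection does too.
\end{proof}

\subsection{Markov properties with hidden variables}

\begin{proof}[Proof of Theorem \ref{HC}]
Let $p$ be the density of $X$, and let $\A_{ij}$ be the lower set of all $a$ with $\{i,j\}\not\subseteq a$. Conditioning on $H_{ij}$ shows that $p\in\M^r_{\A_{ij}}$ for distinct non-adjacent $i,j$. The intersection of $\mathcal P(I)$ and of these lower sets is the set of cliques of $G$.

Apply Theorem \ref{main} with $\eta/4$. The approximation has the form \eqref{atoms}. Delete its zero terms and add a small positive constant to each indicator, so that the $L^1$ error stays below $\eta/2$. Normalising at most doubles the error, and it produces the required mixture.
\end{proof}

\subsection{Gowers norms}\label{sec:gowers}

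We follow the conventions of \cite{TZ}. A countable abelian group $\Gamma$ acts on a probability space $\Omega$ by measure-preserving maps, written $x\mapsto x+h$. A \emph{coset progression} of rank $\rho$ is a multiset
\[
Q=H+\{n_1v_1+\dots+n_\rho v_\rho:\ |n_l|\le N_l\},
\]
where $H$ is a finite subgroup. The dilate $\kappa Q$ has $\kappa N_l$ in place of $N_l$, so $\kappa H=H$. Sums are taken with multiplicity. For bounded real $f$ on $\Omega$,
\[
\|f\|_{U^d_Q}^{2^d}=\E_{x\in\Omega}\,\E_{g\in(Q-Q)^d}\prod_{\omega\in\{0,1\}^d}f(x+\omega\cdot g).
\]
This is a seminorm, and it is at most $\|f\|_{2^d}$ by H\"older's inequality.

\begin{proof}[Proof of Theorem \ref{gowers}, part 1]
Repeating all the $Q_j$ equally often changes neither average, so we may take the family as large as we wish. Let $s=2d-1$. Consider the product space with one coordinate $x\in\Omega$ and, for each $j$, coordinates $h_{j,1},\dots,h_{j,s}$ uniform in $\kappa Q_j$. A function $F$ on $\Omega$ lifts to $\tilde F=F(x+\sum_{j,t}h_{j,t})$, and lifting preserves scalar products. Let $\A_j$ consist of the sets of coordinates that contain at most $d-1$ of $h_{j,1},\dots,h_{j,s}$. It has $\binom s{d-1}$ maximal elements. The quantities $e_\A$ below refer to $\tilde f$.

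\emph{Step 1: each $\A_j$ accounts for a part of $\tilde f$, on average.} The dual function
\[
F_j(x)=\E_{g\in(Q_j-Q_j)^d}\prod_{\omega\ne0}f(x+\omega\cdot g)
\]
satisfies $|F_j|\le1$ and $\E_j\langle f,F_j\rangle\ge\delta^{2^d}$. Fix $j$ and merge all coordinates other than the $h_{j,t}$, so that $s+1$ coordinates remain. For $\mathbf t=(t_1<\dots<t_d)$, let $\B_{\mathbf t}$ consist of the sets that omit at least one $h_{j,t_l}$. Then $\bigcap_{\mathbf t}\B_{\mathbf t}=\A_j$.

In the formula for $\tilde F_j$, replace each $g_l$ by $g_l-h_{j,t_l}$. This changes the law of $g$ by at most $2d\rho\kappa$ in $\ell^1$. Afterwards, a factor with $\omega_l=1$ no longer depends on $h_{j,t_l}$. So Lemma \ref{sampling} gives $\dist(\tilde F_j,\St^{n_0}_{\B_{\mathbf t}})\le2d\rho\kappa+\eps$ for $n_0=\eps^{-C}$.

Take for $\eps$ a large power of $\delta$, and apply Proposition \ref{bits} to $(1+\tilde F_j)/2$. By the hypothesis on $\kappa$, we obtain $V_j\in\St^n_{\A_j}$ with $n=\delta^{-C}$, $|V_j|\le1$ and $\|\tilde F_j-V_j\|_1\le\delta^{2^d}/2$. Hence
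\[
\E_je_{\A_j}(n)\ge\big(\E_j\langle\tilde f,V_j\rangle\big)^2\ge\delta^{2^{d+1}}/4 .
\]

\emph{Step 2: passing to pairs.} Theorem \ref{bessel} gives $\E_{i,j}e_{\A_i\cap\A_j}(N)\ge\delta^C$ for $N=\exp(\delta^{-C})$. As the family is large, the pairs with $i\ne j$ contribute at least half of this bound.

Let $i\ne j$. Since $2(d-1)<s$, every $a\in\A_i\cap\A_j$ omits both $h_{i,t}$ and $h_{j,t}$ for some $t$. Let $u$ be a statistic over $\A_i\cap\A_j$ of size at most $N$. The indicator of a level set of $u$ is then a product $b_1\cdots b_s$, where $0\le b_t\le1$ and $b_t$ does not depend on the pair $(h_{i,t},h_{j,t})$. Applying the Cauchy--Schwarz inequality once for each pair gives
\[
|\langle\tilde f,b_1\cdots b_s\rangle|\le\|f\|_{U^s_{\kappa Q_i+\kappa Q_j}} .
\]
There are at most $2^N$ level sets, and $|\E[\tilde f\mid u]|\le1$. So $e_{\A_i\cap\A_j}(N)\le2^N\|f\|_{U^s_{\kappa Q_i+\kappa Q_j}}$, and part 1 follows.
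\end{proof}

For part 2 we take $\Omega=\Gamma$ finite and $Q=H$ a subgroup. Then $\|f\|_{U^s_H}^{2^s}$ is the average, over the cosets of $H$, of the $2^s$-th power of the usual Gowers norm. We use three standard facts about that norm: it increases with $s$, it bounds every Fourier coefficient when $s\ge2$, and it is multiplicative on tensor products.

\begin{proof}[Proof of Theorem \ref{gowers}, part 2]
Let $s=2d-1$, let $D$ be a large odd integer, and let $M=\F_2^D$, with basis $v_1,\dots,v_D$. For $\phi:M\to\mathbb R$ put $T\phi(m)=D^{-1}\sum_l\phi(m+v_l)$.

\emph{Step 1: a function that survives one averaging but not two.} Let $q$ be uniform in $\{-1,1\}^D$. The sum $\Sigma=\sum_lq_l$ is odd. Define
\[
\phi(m)=\E_q\Big[\frac{\sin(\pi\Sigma/4)}{\Sigma^2}\prod_lq_l^{m_l}\Big].
\]
Parseval's identity gives $\sum_m\phi(m)^2\le1$. Applying $T$ multiplies the integrand by $\Sigma/D$. Therefore
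\begin{equation}\label{phi}
T\phi(0)=\frac1D\int_0^{\pi/4}\cos^Dt\,dt\ge\frac12D^{-3/2},\qquad\max_m|T^2\phi(m)|\le2^{-D/2}.
\end{equation}
The first bound uses $\cos^Dt\ge1/2$ for $0\le t\le D^{-1/2}$. The second uses $|\E\,q_l^{m_l}e^{\mathrm i\pi q_l/4}|=2^{-1/2}$.

\emph{Step 2: the construction.} Let $B$ be a finite vector space over $\F_2$. Choose a colouring $\chi:B\to\{v_1,\dots,v_D\}$ such that each $b_l=\one[\chi=v_l]-1/D$ has $U^s$ norm at most $\vartheta$. A random colouring achieves this for any $\vartheta>0$ once $B$ is large. We choose $\vartheta$ last, sufficiently small in terms of $D$.

Let $J=\lceil e^D\rceil$ and $\Gamma=B^J\times\F_2^M$. Let $H_j$ be the product of the $j$-th copy of $B$ with $\F_2^M$. Put
\[
g(z,w)=\sum_{m\in M}\phi\big(m+\chi(z_1)+\dots+\chi(z_J)\big)(-1)^{w_m},
\]
and let $f$ be $g/D$ truncated to $[-1,1]$. For each $z$, Hoeffding's inequality gives $\mathbb P(|g|>t)\le2e^{-t^2/2}$. So for large $D$,
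\begin{equation}\label{truncation}
\|f-g/D\|_{2^s}\le e^{-D}.
\end{equation}

\emph{Step 3: one subgroup.} On a coset of $H_j$ the element $m_j=\sum_{i\ne j}\chi(z_i)$ is constant. The mean of $g\cdot(-1)^{w_{m_j}}$ on this coset is $\E_{z_j}\phi(\chi(z_j))=T\phi(0)+O(D\vartheta)$. By \eqref{phi} and \eqref{truncation},
\[
\|f\|_{U^d_{H_j}}\ge\|f\|_{U^2_{H_j}}\ge D^{-3}.
\]

\emph{Step 4: two subgroups.} Let $i\ne j$ and fix a coset of $H_i+H_j$. Expand $g$ according to the values of $\chi(z_i)$ and $\chi(z_j)$, and write each indicator as $1/D+b_l$. This gives
\begin{equation}\label{split}
g=\bar g(w)+g_1,\qquad\bar g(w)=\sum_ma_m(-1)^{w_m},
\end{equation}
where $(a_m)$ is a translate of $T^2\phi$. The remainder $g_1$ is a sum of $O_D(1)$ tensor products of functions of $z_i$, of $z_j$ and of $w$. These functions are $O_D(1)$, and each product has a factor $b_l(z_i)$ or $b_l(z_j)$. So $\|g_1\|_{U^s}=O_D(\vartheta)$.

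Expand $\|\bar g\|_{U^s}^{2^s}$ as a sum over maps $m:\{0,1\}^s\to M$. The term of $m$ is $\prod_\omega a_{m(\omega)}$ times the mean of a character, and this mean factorises over the fibres of $m$. It vanishes if some fibre has one or two elements. We have $\sum_ma_m^2\le1$, so $\sum_m|a_m|^\ell\le2^{-D/2}$ for $\ell\ge3$. Grouping the terms by their partition into fibres, we obtain $\|\bar g\|_{U^s}^{2^s}\le C2^{-D/2}$.

With \eqref{truncation}, this shows that $\|f\|_{U^s_{H_i+H_j}}\le e^{-c'D}$ for some $c'>0$ depending only on $d$. The pairs $i=j$ contribute at most $1/J$ to the average. Take $\delta=D^{-3}$.
\end{proof}

The same function shows that the exponential in Theorem \ref{bessel} is needed.

\begin{prop}\label{bitslower}
There is $c>0$ such that for $d=n=2$, and for arbitrarily small $\eta$, the inequality of Theorem \ref{bessel} can fail with $N=\exp(c\eta^{-1/12})$.
\end{prop}

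\begin{proof}
Keep the construction above, and consider $f(z+z',w+w')$ on the product space with coordinates $z_j,z'_j,w,w'$. Let $\A_j$ be generated by the complements of $\{z_j,w\}$ and of $\{z'_j,w'\}$. With $m_j=\sum_{i\ne j}\chi(z_i+z_i')$, the function $(-1)^{w_{m_j}}(-1)^{w'_{m_j}}$ lies in $\St^2_{\A_j}$. The computation of Step 3 gives $e_{\A_j}(2)\ge D^{-6}$.

Let $i\ne j$ and $N=2^{D/4}$, and let $V\in\St^N_{\A_i\cap\A_j}$ be bounded by $1$. No element of $\A_i\cap\A_j$ contains any of the pairs $\{z_i,z_i'\}$, $\{z_j,z_j'\}$, $\{w,w'\}$. So when only one such pair varies, $V$ is constant on the parts of a partition into at most $2^N$ rectangles. By the Cauchy--Schwarz inequality, the mean of $b_l(z_i+z_i')$ times the indicator of a rectangle has modulus at most $\|b_l\|_{U^2}\le\vartheta$. Hence $g_1$ in \eqref{split} contributes $O_D(2^N\vartheta)$ to $\langle g,V\rangle$.

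For the main term, fix $z,z'$ and write $V=\Phi(u(w),u'(w'))$. Put $\alpha_m=\E[(-1)^{w_m}\mid u]$ and $\alpha'_m=\E[(-1)^{w'_m}\mid u']$. Pinsker's inequality and the independence of the $w_m$ give
\[
\sum_m\E\,\alpha_m^2\le2\sum_m\mathrm I(w_m;u)\le2N,
\]
and likewise for $\alpha'$. Therefore
\[
|\E\,\bar g(w+w')V|\le\sum_m|a_m|\,\E|\alpha_m\alpha'_m|\le2N\cdot2^{-D/2}.
\]
Take for $V$ a conditional expectation of $f$, use \eqref{truncation}, and choose $\vartheta$ small. This gives $\E_{i,j}e_{\A_i\cap\A_j}(N)=O(2^{-D/4})$. For large $D$ the inequality of Theorem \ref{bessel} then fails with $\eta=D^{-12}/2$.
\end{proof}

\end{document}
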